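\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,algorithm,algorithmic}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\SI}{\textrm{Sign}}
\newcommand{\op}{\textrm{op}}
\newcommand{\w}{\bm{w}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\s}{\bm{s}}
\newcommand{\m}{\bm{m}}
\newcommand{\uu}{\bm{u}}
\newcommand{\B}{\bm{B}}
\newcommand{\dt}{\partial_{\bm{\tau}}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Optimal SIGN Acceleration without First-Order Smoothness, with Matching Lower Bounds in Polylogarithmic Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sun et al.\ proved that accelerated SignSGD drives the $\ell_1$-norm of the gradient to $\mathcal{O}(d^{3/2}T^{-2/7})$ under weak first- and second-order smoothness, once $T\geq128d^{21/4}$. Later analyses lower the dimension factor but keep a first-order smoothness condition. We remove that condition and determine the optimal rate. Under weak second-order smoothness alone, an implicit sign method reaches a small $\ell_1$-accuracy $\epsilon$ with $\mathcal{O}(d^{7/4}\Delta\sqrt{H_1}\sigma^2\epsilon^{-7/2})$ stochastic gradients, where $\Delta$ is the initial gap, $H_1$ the second-order constant and $\sigma^2$ the variance. We prove a lower bound that matches this up to an absolute constant, for all randomized algorithms, as soon as $d$ exceeds a constant times the squared logarithm of the bound. Earlier lower bounds of this order in $\epsilon$ need a dimension polynomial in $1/\epsilon$. Both results extend to heavy-tailed noise. The same construction shows that the Euclidean complexities $\epsilon^{-2}$ of gradient descent and $\epsilon^{-4}$ of SGD are already optimal in dimension $\mathcal{O}(\log^2(1/\epsilon))$.
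\end{abstract}

\section{Introduction}

Many training tasks take the form
\begin{equation}\label{model}
\min_{\w\in\RR^d} f(\w):=\EE_{\xi\sim\mathcal{D}}f(\w;\xi),
\end{equation}
where $f$ is nonconvex and is accessed through stochastic gradients. SignSGD \cite{bernstein} moves every coordinate by the same amount, against the sign of a stochastic gradient, and its progress is naturally measured by $\|\nabla f\|_1$. Adding momentum and extrapolation gives the accelerated method A-SignSGD \cite{momentum}. The main theorem of Sun, Chen, Qiao, Shen, Liu and Li \cite{sun} states that, under weak first- and second-order smoothness, A-SignSGD satisfies
\begin{equation}\label{old}
\frac1T\sum_{t=1}^T\EE\|\nabla f(\w^t)\|_1=\mathcal{O}\Big(\frac{d^{3/2}}{T^{2/7}}\Big)
\end{equation}
for large $T$, in particular $T\geq128d^{21/4}$. The hidden constant depends on the first-order smoothness constant and on $\|\nabla f(\w^0)\|$.

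This result leaves two matters open. First, it weakens first-order smoothness but still needs it. Second, the known lower bounds of order $T^{-2/7}$ use a chain of about $T^{3/7}$ orthogonal directions, whereas \eqref{old} concerns $d\leq T^{4/21}$. They therefore allow a better exponent at the price of a polynomial factor in $d$. We ask:
\begin{center}
\textit{Can a sign method be accelerated with no first-order smoothness at all,\\ and what is the best possible rate as a joint function of $T$ and $d$?}
\end{center}
We show that it can, and that the best rate is $\sqrt d\,(\Delta\sqrt{H_1}\sigma^2/T)^{2/7}$ in the noise-dominated regime, for all $d\gtrsim\log^2T$.

\subsection{Weak First- and Second-Order Smoothness}

The two smoothness conditions of \cite{sun} are the following. The first goes back to \cite{zhang}, and a version of the second also appears in \cite{xie}.

\begin{assumption}\label{ass1}
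For some $L_1,r>0$ and $L_2\geq0$, whenever $\|\y-\x\|\leq r$,
$$\|\nabla f(\y)-\nabla f(\x)\|\leq(L_1+L_2\|\nabla f(\x)\|)\|\y-\x\|.$$
\end{assumption}

\begin{assumption}\label{ass2}
For some $H_1,R>0$ and $H_2\geq0$, whenever $\|\y-\x\|\leq R$,
$$\|\nabla^2 f(\y)-\nabla^2 f(\x)\|_{\op}\leq(H_1+H_2\|\nabla f(\x)\|)\|\y-\x\|.$$
\end{assumption}

Assumption \ref{ass1} limits the size of the curvature. Assumption \ref{ass2} limits only how fast it changes, and it is the only smoothness condition in our main upper bound.

\subsection{More Related Works}

We review three lines of work.

\textbf{Accelerated sign and normalized methods.}
The extrapolated momentum in A-SignSGD is the implicit gradient transport of Arnold et al.\ \cite{arnold}. Cutkosky and Mehta used it to obtain the rate $T^{-2/7}$ for normalized SGD \cite{cm20} and its heavy-tailed analogue \cite{cm21}. Kovalev \cite{kovalev} treated arbitrary norms, and Khirirat et al.\ \cite{khirirat} did so under relaxed first- and second-order smoothness. For sign updates, Jang and Lee \cite{jang} obtain
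$\mathcal{O}(\sqrt d(\Delta+\sigma+H_1)T^{-2/7}+\sqrt dL_1T^{-5/7})$
when the gradient and Hessian are Lipschitz. Thus the factor $\sqrt d$ is already known to be attainable under first-order smoothness, which all these rates assume. The rate $T^{-2/7}$ in \cite{cmo} instead assumes bounded gradients, which together with a Lipschitz Hessian imply a Lipschitz gradient.

\textbf{Methods with curvature estimates.}
Cubic regularization \cite{np} needs no first-order smoothness but uses Hessians. Chayti, Doikov and Jaggi \cite{chayti} combine it with extrapolated momentum, given a stochastic Hessian oracle. Doikov and Grapiglia \cite{dg} build a Hessian from finite differences of exact gradients and reuse it for many steps. We borrow this reuse, and the idea from \cite{np} of measuring the gradient after the step. Our method sees only noisy gradients, and its finite differences cost only a constant factor.

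\textbf{Lower bounds.}
The tight bounds of Carmon et al.\ \cite{carmon} and Arjevani et al.\ \cite{arjevani} need a dimension polynomial in $1/\epsilon$. Rescaling the latter construction gives $\epsilon^{-7/2}$ for Lipschitz Hessians; see \cite{arjevani2}. Liang and Luo \cite{liang} treat weak first-order smoothness. Tao, Yu and Zhang \cite{tao} prove $\ell_1$ lower bounds for the specific algorithms SignSGD and SGD. For low dimensions and trapping algorithms, see \cite{vavasis,bm,cbs,hz,zss}. Whether gradient descent remains optimal among randomized algorithms in roughly logarithmic dimension is a question going back to Bubeck and Mikulincer \cite{bm}. Chewi and Wibisono \cite{cw} describe it as open, and we know of no earlier resolution.

We use the hidden random directions of \cite{carmon} and the rarely informative oracle of \cite{arjevani}. The new ingredient is a smooth chain of length about $2^K$ in only $2K$ blocks of coordinates. Its doubling is in the spirit of the Klee--Minty cube \cite{km}, and its separation of scales recalls Whitney's example \cite{whitney}.

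\subsection{Contributions}

\begin{itemize}
\item We give an implicit sign method that is accelerated under Assumption \ref{ass2} alone (Theorem \ref{th1}). Relative to \eqref{old}, the complexity falls from $d^{21/4}\epsilon^{-7/2}$ to $d^{7/4}\epsilon^{-7/2}$, and the noise may have infinite variance. Unlike the bounds of \cite{sun,kovalev,khirirat,jang}, ours contains no first-order constant, even in lower-order terms.

\item We prove a matching lower bound for all randomized algorithms (Theorem \ref{th2}). It is tight in $d,\Delta,H_1,\sigma$ and $\epsilon$ simultaneously, with no logarithmic loss, and it needs only polylogarithmic dimension.

\item As special cases, we obtain the Euclidean lower bounds $\epsilon^{-2}$, $\epsilon^{-3/2}$ and $\epsilon^{-4}$ of \cite{carmon,arjevani} in dimension $\mathcal{O}(\log^2(1/\epsilon))$. Hence no polynomial factor in $d$ can buy a better exponent for these problems.
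\end{itemize}

\noindent\textbf{Notation:}
The Euclidean, $\ell_1$, operator and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_{\op}$ and $\|\cdot\|_F$. The coordinate vectors are $\bm{e}_i$, and $\dt F:=\langle\nabla F,\bm{\tau}\rangle$. Throughout, $\Delta>0$ is an upper bound on $f(\w^0)-\inf f$.

\section{Setup}

\subsection{Second-Order Smoothness Alone}

Every quadratic satisfies Assumption \ref{ass2} with arbitrarily small $H_1$, however large its curvature. Dropping Assumption \ref{ass1} also admits new functions.

\begin{proposition}\label{pro1}
The nonnegative function $f(x,y)=y^2\sqrt{1+x^2+y^2}$ satisfies Assumption \ref{ass2} with $H_2=0$. It violates Assumption \ref{ass1} for every choice of $L_1,L_2,r$.
\end{proposition}

\subsection{The Implicit Accelerated SignSGD}

The explicit step $-\gamma\SI(\m)$ overshoots where the curvature is large. Given a symmetric estimate $\B$ of the Hessian, we instead take the sign of the gradient predicted at the \emph{end} of the step:
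\begin{equation}\label{implicit}
\s\in-\gamma\,\SI(\m+\B\s),
\end{equation}
where the sign of $0$ may be any number in $[-1,1]$. The analysis uses only two properties of the step. Call $\s$ \emph{admissible} for $(\m,\B)$ if
\begin{equation}\label{adm}
\|\s\|\leq3\sqrt d\gamma\quad\text{and}\quad q(\s):=\langle\m,\s\rangle+\tfrac12\langle\B\s,\s\rangle\leq-\tfrac\gamma2\|\m+\B\s\|_1.
\end{equation}

\begin{proposition}\label{pro2}
1. Every minimizer of $q$ on $[-\gamma,\gamma]^d$ satisfies \eqref{implicit} and is admissible. In particular, $-\gamma\SI(\m)$ is admissible for $(\m,\bm{0})$.

2. Suppose the least eigenvalue of $\B$ is $-\mu<0$, with a unit eigenvector $\y$ signed so that $\langle\m,\y\rangle\leq0$. If $\s_0$ minimizes the convex function $q(\s)+\frac\mu2\|\s\|^2$ on $[-\gamma,\gamma]^d$, then $\s_0+2\sqrt d\gamma\y$ is admissible.
\end{proposition}

So one eigenvector and one convex quadratic program always suffice to compute an admissible step.

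\begin{algorithm}[H]
\caption{Implicit Accelerated SignSGD (IA-SignSGD)}\label{alg}
\begin{algorithmic}
\REQUIRE $\w^0$, radius $\rho>0$, integers $N\geq d$ and $T\geq1$
\STATE \textbf{Initialization}: $\theta=1-1/N$, $\gamma=\rho/(3\sqrt dN)$, and $\m^0$ is the mean of $N$ stochastic gradients at $\w^0$
\FOR{$t=0,1,\ldots,T-1$}
\STATE \textbf{step 1}: if $t\geq1$, set $\bm{v}^t=\w^t+(N-1)(\w^t-\w^{t-1})$ and $\m^t=\theta\m^{t-1}+(1-\theta)\nabla f(\bm{v}^t;\xi^t)$
\STATE \textbf{step 2}: if $d$ divides $t$, let $\B^t$ be the symmetric part of the matrix with columns
$$\frac{\nabla f(\w^t+\rho\bm{e}_i;\xi_i^{t,+})-\nabla f(\w^t-\rho\bm{e}_i;\xi_i^{t,-})}{2\rho},\qquad i=1,\ldots,d;$$
otherwise set $\B^t=\B^{t-1}$
\STATE \textbf{step 3}: $\w^{t+1}=\w^t+\s^t$, with $\s^t$ admissible for $(\m^t,\B^t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Assumptions on the noise:}
An oracle call at $\w$ draws a fresh independent sample $\xi\sim\mathcal{D}$ and returns $\nabla f(\w;\xi)$.

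\begin{assumption}\label{ass3}
For some $\alpha\in(1,2]$ and $\sigma\geq0$, and for all $\w$,
$$\EE\nabla f(\w;\xi)=\nabla f(\w),\qquad\EE\|\nabla f(\w;\xi)-\nabla f(\w)\|^\alpha\leq\sigma^\alpha.$$
\end{assumption}

We write $\beta:=\alpha/(\alpha-1)$. The bounded variance assumed in \cite{sun} is the case $\alpha=\beta=2$.

\section{Nonconvex Acceleration without First-Order Smoothness}

\begin{theorem}\label{th1}
1. Suppose Assumptions \ref{ass2} and \ref{ass3} hold. Given any $\epsilon>0$, run Algorithm \ref{alg} with
$$\rho=\min\Big\{\frac R2,\ \frac1{10}\sqrt{\frac{\epsilon}{\sqrt d(H_1+H_2\epsilon)}}\Big\},\qquad N\geq\max\Big\{d,\Big(\frac{84\sqrt d\sigma}{\epsilon}\Big)^\beta\Big\},\qquad T=\Big\lceil\frac{8\Delta}{\gamma\epsilon}\Big\rceil.$$
Then it makes at most $3(N+T)$ oracle calls, and
$$\frac1T\sum_{t=1}^T\EE\|\nabla f(\w^t)\|_1\leq\epsilon.$$

2. If Assumption \ref{ass1} holds too and $N\geq50\sqrt d\rho(L_1+L_2\epsilon)/\epsilon$, the same conclusion holds with step 2 omitted and $\s^t=-\gamma\SI(\m^t)$.
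\end{theorem}

For $\alpha=2$ and the smallest allowed $N$, the number of calls in part 1 is
\begin{equation}\label{complexity}
\mathcal{O}\bigg(d\Big(1+\frac{\sigma^2}{\epsilon^2}\Big)\Big(1+\frac{d^{3/4}\Delta\sqrt{H_1+H_2\epsilon}}{\epsilon^{3/2}}+\frac{\sqrt d\Delta}{R\epsilon}\Big)\bigg),
\end{equation}
with an absolute constant. This holds for all $\epsilon$ and $d$, and involves neither $\nabla f(\w^0)$ nor $\nabla^2f(\w^0)$.

The matrix $\B^t$ is a very rough estimate, because each column uses only two samples. It suffices because its error is multiplied by a step of length at most $\rho/N$. The product is of the same order as the error already present in the momentum.

The method in part 2 is A-SignSGD with an initial batch. We include it because it comes from the same proof; its exponents in $\epsilon$ and $d$ are those of \cite{cm21,khirirat,jang}. Its extra condition on $N$ is inactive for small $\epsilon$ when $\sigma>0$.

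\section{Matching Lower Bounds in Polylogarithmic Dimension}

We allow any randomized algorithm that makes adaptive oracle calls and then outputs a point $\hat\w$. By translation, take $\w^0=\bm{0}$. Define
$$n_L:=\frac{d\Delta L_1}{\epsilon^2},\qquad n_H:=\frac{d^{3/4}\Delta\sqrt{H_1}}{\epsilon^{3/2}},\qquad n_*:=\min\{n_L,n_H\},\qquad S:=\max\Big\{1,\Big(\frac{\sqrt d\sigma}{\epsilon}\Big)^\beta\Big\}.$$
One of $L_1,H_1$ may be $+\infty$, which means that the corresponding constraint is absent.

\begin{theorem}\label{th2}
There are $c,C>0$, depending only on $\alpha$, with the following property. Suppose $n_*\geq C$ and $d\geq C\log^2(n_*S)$. For every algorithm making at most $c\,n_*S$ oracle calls, there is a problem \eqref{model} on $\RR^d$ with $C^\infty$ sample functions such that $f(\bm{0})-\inf f\leq\Delta$, $\nabla f$ is $L_1$-Lipschitz, $\nabla^2f$ is $H_1$-Lipschitz, Assumption \ref{ass3} holds, and
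$$\mathbb{P}\big(\|\nabla f(\hat\w)\|_1\geq2\epsilon\big)\geq\tfrac34.$$
This remains true if each call also returns the value and all higher derivatives of $f(\cdot;\xi)$ at the query point.
\end{theorem}

These instances satisfy Assumption \ref{ass2} for all $H_2$ and $R$, and they force $\EE\|\nabla f(\hat\w)\|_1>\epsilon$. On the other side, if $\epsilon\leq\min\{\sigma,H_1/H_2,\sqrt dH_1R^2\}$, then $S\geq d$ and Theorem \ref{th1} needs $\mathcal{O}((1+n_H)S)$ calls. Outputting a uniformly random iterate gives the following.

\begin{corollary}\label{cor}
Let $\epsilon\leq\min\{\sigma,H_1/H_2,\sqrt dH_1R^2\}$, $n_H\geq C$ and $d\geq C\log^2(n_HS)$. Under Assumptions \ref{ass2} and \ref{ass3}, the minimax number of calls needed for $\EE\|\nabla f(\hat\w)\|_1\leq\epsilon$ is $\Theta(n_HS)$. For bounded variance, it is
$$\Theta\Big(\frac{d^{7/4}\Delta\sqrt{H_1}\,\sigma^2}{\epsilon^{7/2}}\Big).$$
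\end{corollary}

If also $\epsilon\leq\sqrt dL_1^2/H_1$, then $n_L\geq n_H$, so adding Assumption \ref{ass1} does not change this complexity. Taking $H_1=+\infty$ instead gives $\Omega(d^2\Delta L_1\sigma^2\epsilon^{-4})$. Thus the unaccelerated order $\sqrt d\,T^{-1/4}$ stated in \cite{sun} cannot be improved either.

\textbf{Euclidean consequences:}
Apply Theorem \ref{th2} with $\sqrt d\epsilon$ in place of $\epsilon$, and use $\|\cdot\|_1\leq\sqrt d\|\cdot\|$. With $\sigma=0$, reaching $\EE\|\nabla f(\hat\w)\|\leq\epsilon$ takes $\Omega(\Delta L_1\epsilon^{-2})$ calls for Lipschitz gradients and $\Omega(\Delta\sqrt{H_1}\epsilon^{-3/2})$ calls for Lipschitz Hessians. With variance $\sigma^2\geq\epsilon^2$, both bounds are multiplied by $\sigma^2/\epsilon^2$. When the other parameters are fixed, dimension $\mathcal{O}(\log^2(1/\epsilon))$ suffices in all four cases.

\textbf{The hard instance:}
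A level-$j$ function runs two independent level-$(j-1)$ functions one after the other, \emph{on the same coordinates}. Two new blocks of coordinates record that the first and the second copy have been completed. A block can be set only by finding a secret direction, which is exposed when the corresponding copy is complete.

Fix a $C^\infty$ function $\phi$ with $\phi=0$ on $(-\infty,0]$, $\phi=1$ on $[1,\infty)$ and $\phi'>0$ on $(0,1)$. Put
$$\psi(z):=\phi\Big(\frac{z+48}{51}\Big),\qquad\omega(t):=\int_0^t\phi(s-30)\,ds,\qquad h(\y):=\sqrt{1+\|\y\|^2},\qquad a_j:=\Big(\frac32\Big)^j.$$
Given integers $K,b\geq1$, let $d_0:=2Kb$. Split $\x\in\RR^{d_0}$ into blocks $\x_{j,k}\in\RR^b$, with level $j\in\{1,\ldots,K\}$ and $k\in\{1,2\}$. A \emph{secret} in block $(j,k)$ is a uniformly random unit vector $\uu\in\{\pm b^{-1/2}\}^b$. Its \emph{position} is the function
\begin{equation}\label{pos}
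z(\x):=\langle\uu,\y\rangle-\tfrac12h(\y),\qquad\y:=\x_{j,k}/a_j.
\end{equation}
Define numbers $V_0:=0$, $U_j:=V_{j-1}+a_j$ and $V_j:=2U_j+a_j$.

We recursively define a triple $(F,\chi,Q)$ of functions on $\RR^{d_0}$: the objective, a completion flag, and the part that the noise will hide. At level $0$ the triple is $(0,1,0)$ and has no secrets. At level $j\geq1$, take two independent level-$(j-1)$ triples $(F_-,\chi_-,Q_-)$ and $(F_+,\chi_+,Q_+)$. Take also fresh secrets $\uu_-$ in block $(j,1)$ and $\uu_+$ in block $(j,2)$, with positions $z_-$ and $z_+$. Set
\begin{equation}\label{rec}
\begin{aligned}
P_\pm&:=a_j\chi_\pm\psi(z_\pm),\qquad A_\pm:=F_\pm-P_\pm,\qquad\lambda:=\phi(z_--1),\\
F&:=(1-\lambda)A_-+\lambda(A_+-U_j)-a_j\phi(z_-/3),\\
\chi&:=\phi(z_+-1),\\
Q&:=(1-\phi(z_+))\big[(1-\phi(z_-))(Q_--P_-)+\lambda(Q_+-P_+)\big].
\end{aligned}
\end{equation}
Order the secrets as follows: those of the minus copy, then $\uu_-$, then those of the plus copy, then $\uu_+$. At level $K$ there are $n:=2^{K+1}-2$ independent secrets $\uu_1,\ldots,\uu_n$, with positions $z_1,\ldots,z_n$. Using the level-$K$ triple, define
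\begin{equation}\label{G}
W(\x):=\sum_{j,k}a_j\,\omega\big(h(\x_{j,k}/a_j)\big),\qquad G:=F+W,\qquad G(\cdot;\xi):=G+(\xi-1)Q.
\end{equation}
The ratio $3/2$ lies between $\sqrt2$ and $2$. Being below $2$ keeps the total decrease of $F$ of order $n$. Being above $\sqrt2$ makes the curvatures added by the levels summable.

\section{Concluding Remarks}

Weak first-order smoothness is unnecessary for the accelerated rate, and Corollary \ref{cor} gives the exact order of the complexity for budgets up to $\exp(c\sqrt d)$. These statements concern oracle calls. Without Assumption \ref{ass1}, Algorithm \ref{alg} stores a $d\times d$ matrix and solves a quadratic program at each step, and we make no claim about its practical speed. We do not claim that \eqref{complexity} is tight for $\epsilon>\sigma$. We also do not know whether the squared logarithm in Theorem \ref{th2} can be reduced.

\appendices

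\section{Technical Lemmas}

Lemmas \ref{lem-mom}--\ref{lem-desc} concern Algorithm \ref{alg} under Assumptions \ref{ass2} and \ref{ass3}, with $2\rho\leq R$. Write
$$\eta:=\rho/N=3\sqrt d\gamma,\qquad\nu:=\sigma N^{-1/\beta},\qquad M_t:=H_1+H_2\|\nabla f(\w^t)\|,\qquad\bar M:=\frac1T\sum_{t=1}^T\EE M_t,$$
$$\bm{\delta}^t:=\m^t-\nabla f(\w^t),\qquad\bm{E}^t:=\B^t-\nabla^2f(\w^{t+1}).$$
Since $\|\s^t\|\leq\eta$, the iterates stay in a fixed bounded set, and all expectations below are finite.

\begin{lemma}\label{lem-mom}
$\frac1T\sum_{t=0}^{T-1}\EE\|\bm{\delta}^t\|\leq2\nu+\frac12\rho^2\bar M$.
\end{lemma}

\begin{lemma}\label{lem-hess}
$\frac1T\sum_{t=0}^{T-1}\eta\,\EE\|\bm{E}^t\|_{\op}\leq\nu+2\rho^2\bar M$.
\end{lemma}

\begin{lemma}\label{lem-desc}
With $D_t:=\|\bm{\delta}^t\|+\eta\|\bm{E}^t\|_{\op}+\eta^2M_{t+1}$,
$$\|\nabla f(\w^{t+1})\|_1\leq\frac2\gamma\big(f(\w^t)-f(\w^{t+1})\big)+7\sqrt dD_t.$$
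\end{lemma}

Lemmas \ref{lem-mom} and \ref{lem-desc} hold for any choice of symmetric matrices $\B^t$.

The remaining lemmas concern \eqref{rec} and \eqref{G}, and hold for every value of the secrets. The constants $\Gamma,c_0>0$ depend only on $\phi$, and not on $K$ or $b$.

\begin{lemma}\label{lem-smooth}
$G(\bm{0})-\inf G\leq9\cdot2^K$. Moreover, $\|\nabla^2G\|_{\op}$, $\|\nabla^3G\|_{\op}$ and $\|\nabla Q\|$ are at most $\Gamma$ everywhere.
\end{lemma}

\begin{lemma}\label{lem-grad}
If $z_n(\x)<2$, then $\|\nabla G(\x)\|\geq c_0/2$.
\end{lemma}

\begin{lemma}\label{lem-info}
For $1\leq i\leq n$, let $O_i$ be the open set $\{\x:z_l(\x)<0\text{ for all }l\geq i\}$. There are smooth functions $J_i$ and $Q_i$ on $\RR^{d_0}$, determined by $(\uu_l)_{l<i}$ and $(\uu_l)_{l\leq i}$ respectively, such that $F-Q=J_i$ and $Q=Q_i$ on $O_i$.
\end{lemma}

\section{Proof of Theorem \ref{th1}}

\textbf{Part 1.}
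The number of calls is at most $N+T+2d\lceil T/d\rceil\leq3(N+T)$. Let $\bar g:=\frac1T\sum_{t=1}^T\EE\|\nabla f(\w^t)\|_1$. Since $\bar M\leq H_1+H_2\bar g$, the parameter choices give
$$\sqrt d\rho^2\bar M\leq\frac{\epsilon+\bar g}{100},\qquad21\sqrt d\nu\leq\frac\epsilon4,\qquad\frac{2\Delta}{\gamma T}\leq\frac\epsilon4.$$
Average Lemma \ref{lem-desc} over $t$, and apply Lemmas \ref{lem-mom} and \ref{lem-hess} together with $\eta\leq\rho$:
$$\bar g\leq\frac{2\Delta}{\gamma T}+7\sqrt d\Big(3\nu+\frac72\rho^2\bar M\Big)\leq\frac\epsilon2+\frac{\epsilon+\bar g}4.$$
Hence $\bar g\leq\epsilon$.

\textbf{Part 2.}
Take $\B^t=\bm{0}$, so that the explicit step is admissible. Assumption \ref{ass1} gives $\|\bm{E}^t\|_{\op}\leq L_1+L_2\|\nabla f(\w^{t+1})\|$. The extra condition on $N$ therefore yields
$$\frac{\sqrt d}T\sum_{t=0}^{T-1}\eta\,\EE\|\bm{E}^t\|_{\op}\leq\frac{\epsilon+\bar g}{50}.$$
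In part 1 this quantity was bounded by $\sqrt d\nu+(\epsilon+\bar g)/50$, so the same computation applies. \hfill$\square$

\section{Proof of Theorem \ref{th2}}

We use Kashin's theorem \cite{kashin} in the following form. There is an absolute $c_1>0$ such that, whenever $d\geq2d_0$, some $\bm{\Pi}\in\RR^{d\times d_0}$ with orthonormal columns satisfies $\|\bm{\Pi}\x\|_1\geq c_1\sqrt d\|\x\|$ for all $\x$.

\textbf{Step 1: scaling.}
Set
$$\kappa:=\frac{4\epsilon}{c_0c_1\sqrt d},\qquad\ell:=\max\Big\{\frac{\Gamma\kappa}{L_1},\sqrt{\frac{\Gamma\kappa}{H_1}}\Big\},\qquad\frac1p:=\max\Big\{1,\Big(\frac{\sigma}{2\Gamma\kappa}\Big)^\beta\Big\}.$$
Then $\Delta/(\kappa\ell)=\Theta(n_*)$ and $1/p=\Theta(S)$. Let $K$ be the largest integer with $9\cdot2^K\kappa\ell\leq\Delta$, and put
$$n=2^{K+1}-2,\qquad T:=\lfloor n/(8p)\rfloor,\qquad b:=\lceil8\ln(8n(T+1))\rceil.$$
For $C$ large enough we have $K\geq3$, $n=\Theta(n_*)$, $T=\Theta(n_*S)$ and $2d_0=4Kb\leq d$. It suffices to treat algorithms making exactly $T$ calls.

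Let $\xi=1/p$ with probability $p$, and $\xi=0$ otherwise. Define
$$f(\w;\xi):=\kappa\ell\,G(\bm{\Pi}^\top\w/\ell;\xi),\qquad\text{so that}\qquad f(\w)=\kappa\ell\,G(\bm{\Pi}^\top\w/\ell).$$
By Lemma \ref{lem-smooth}, the gap is at most $\Delta$, $\|\nabla^2f\|_{\op}\leq\Gamma\kappa/\ell\leq L_1$ and $\|\nabla^3f\|_{\op}\leq\Gamma\kappa/\ell^2\leq H_1$.

The gradient noise has norm at most $\Gamma\kappa|\xi-1|$, and it vanishes if $p=1$. Otherwise $\EE|\xi-1|^\alpha\leq2p^{1-\alpha}$, so its $\alpha$-th moment is at most $2(\sigma/2)^\alpha\leq\sigma^\alpha$. Thus Assumption \ref{ass3} holds.

Finally, Lemma \ref{lem-grad} gives
\begin{equation}\label{large}
z_n(\bm{\Pi}^\top\w/\ell)<2\quad\Longrightarrow\quad\|\nabla f(\w)\|_1\geq\kappa c_1\sqrt d\,c_0/2=2\epsilon.
\end{equation}

\textbf{Step 2: a surrogate run.}
Identify a query $\w$ with $\x=\bm{\Pi}^\top\w/\ell$, and regard the output as query $T+1$. Let
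$$i_t:=1+\#\{s<t:\xi^s\neq0\},\qquad1\leq t\leq T+1.$$
Markov's inequality gives $\mathbb{P}(i_{T+1}>n)\leq pT/n\leq1/8$. Condition on the algorithm's random seed and on samples $\xi^1,\ldots,\xi^T$ with $i_{T+1}\leq n$. The secrets remain independent and uniform.

Run the algorithm with call $t$ answered from $W+J_{i_t}+\xi^tQ_{i_t}$ instead of $G(\cdot;\xi^t)$. Denote the resulting queries by $\tilde\x^t$. By Lemma \ref{lem-info}, the function used at call $t$ depends only on secrets with index below $i_{t+1}$. Hence $\tilde\x^t$ is independent of $\uu_l$ for every $l\geq i_t$.

By \eqref{pos}, $z_l(\tilde\x^t)\geq0$ requires $\langle\uu_l,\y\rangle>\|\y\|/2$, where $\y$ is the relevant rescaled block of $\tilde\x^t$. For $l\geq i_t$, Hoeffding's inequality bounds the probability of this by $e^{-b/8}$. So with probability at least $1-n(T+1)e^{-b/8}\geq7/8$,
\begin{equation}\label{good}
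\tilde\x^t\in O_{i_t}\quad\text{for all }t\leq T+1.
\end{equation}

\textbf{Step 3: the true run.}
On the open set $O_{i_t}$ we have $G(\cdot;\xi^t)=W+J_{i_t}+\xi^tQ_{i_t}$. Under \eqref{good}, the true and surrogate answers at $\tilde\x^t$ therefore agree, including all derivatives. By induction on $t$, the two runs coincide. The output then lies in $O_{i_{T+1}}\subseteq O_n$, and \eqref{large} applies.

This has probability at least $3/4$ over the secrets, the seed and the samples. Hence some fixed value of the secrets gives probability at least $3/4$. \hfill$\square$

\section{Proofs of Propositions}

\subsection{Proof of Proposition \ref{pro1}}

The function $(t,x,y)\mapsto y^2\sqrt{t^2+x^2+y^2}$ is smooth away from the origin and positively homogeneous of degree $3$. Its third derivatives are homogeneous of degree $0$, hence bounded. Setting $t=1$ shows that $\nabla^2f$ is globally Lipschitz.

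At $(x,0)$ the gradient vanishes, so Assumption \ref{ass1} would give $\|\nabla^2f(x,0)\|_{\op}\leq L_1$. But $\partial_y^2f(x,0)=2\sqrt{1+x^2}$ is unbounded. \hfill$\square$

\subsection{Proof of Proposition \ref{pro2}}

1. The first-order optimality condition on the cube is \eqref{implicit}. It gives $\langle\m+\B\s,\s\rangle=-\gamma\|\m+\B\s\|_1$. Also, $q(\s)\leq q(-\s)$ gives $\langle\m,\s\rangle\leq0$. Now \eqref{adm} follows from
$$q(\s)=\tfrac12\langle\m,\s\rangle+\tfrac12\langle\m+\B\s,\s\rangle.$$

2. Let $\B_\mu:=\B+\mu\bm{I}$, let $q_\mu$ be the corresponding quadratic, and let $\s:=\s_0+2\sqrt d\gamma\y$. Since $\B_\mu\y=\bm{0}$ and $\langle\m,\y\rangle\leq0$, part 1 gives
$$q_\mu(\s)\leq q_\mu(\s_0)\leq-\tfrac\gamma2\|\m+\B_\mu\s\|_1.$$
Moreover $\sqrt d\gamma\leq\|\s\|\leq3\sqrt d\gamma$, so $\gamma\|\s\|_1\leq\|\s\|^2$. Therefore
$$q(\s)=q_\mu(\s)-\tfrac\mu2\|\s\|^2\leq-\tfrac\gamma2\big(\|\m+\B_\mu\s\|_1+\mu\|\s\|_1\big)\leq-\tfrac\gamma2\|\m+\B\s\|_1.$$
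This proves \eqref{adm}. \hfill$\square$

\section{Proofs of Technical Lemmas}

For $\|\s\|\leq R$ and $M:=H_1+H_2\|\nabla f(\x)\|$, integrating Assumption \ref{ass2} along a segment gives
\begin{align}
\|\nabla f(\x+\s)-\nabla f(\x)-\nabla^2f(\x)\s\|&\leq\tfrac M2\|\s\|^2,\label{tay1}\\
\big|f(\x+\s)-f(\x)-\langle\nabla f(\x),\s\rangle-\tfrac12\langle\nabla^2f(\x)\s,\s\rangle\big|&\leq\tfrac M6\|\s\|^3.\label{tay2}
\end{align}

\subsection{Proof of Lemma \ref{lem-mom}}

We follow the argument of \cite{cm20}. For $t\geq1$,
$$\bm{\delta}^t=\theta\bm{\delta}^{t-1}+\bm{c}^t+\tfrac1N\big(\nabla f(\bm{v}^t;\xi^t)-\nabla f(\bm{v}^t)\big),$$
where $\bm{c}^t:=\theta\nabla f(\w^{t-1})+(1-\theta)\nabla f(\bm{v}^t)-\nabla f(\w^t)$. Expand both gradients at $\w^t$. The linear terms cancel because $\theta\w^{t-1}+(1-\theta)\bm{v}^t=\w^t$. Since $\|\bm{v}^t-\w^t\|\leq\rho\leq R$, \eqref{tay1} yields
$$\|\bm{c}^t\|\leq\frac{M_t\eta^2}2\Big(\theta+\frac{(N-1)^2}N\Big)\leq\frac{M_tN\eta^2}2.$$
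Unrolling the recursion gives $\bm{\delta}^t=\sum_{k=1}^t\theta^{t-k}\bm{c}^k+\bm{X}^t$, where $\bm{X}^t$ collects the noise. As $\sum_{k\geq0}\theta^k=N$, the first sum contributes at most $N^2\eta^2\bar M/2=\rho^2\bar M/2$ to the average.

The vector $\bm{X}^t$ is a weighted sum of martingale differences. The $N$ initial samples have weights $\theta^t/N$, and the later ones have weights $\theta^{t-k}/N$. These weights sum to $1$ and are at most $1/N$, so their $\alpha$-th powers sum to at most $N^{1-\alpha}$.

For real martingale differences and $1\leq\alpha\leq2$, the von Bahr--Esseen inequality \cite{vbe} states that $\EE|\sum_kY_k|^\alpha\leq2\sum_k\EE|Y_k|^\alpha$. It extends to Euclidean norms by taking inner products with an independent standard Gaussian vector. Hence $\EE\|\bm{X}^t\|\leq(2\sigma^\alpha N^{1-\alpha})^{1/\alpha}\leq2\nu$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem-hess}}

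Let $t_0:=d\lfloor t/d\rfloor$. Without noise, column $i$ in step 2 equals
$$\frac1{2\rho}\int_{-\rho}^{\rho}\nabla^2f(\w^{t_0}+s\bm{e}_i)\bm{e}_i\,ds.$$
Every point in this integral is within $d\eta+\rho\leq2\rho\leq R$ of $\w^{t+1}$. By Assumption \ref{ass2} centered at $\w^{t+1}$, the column differs from $\nabla^2f(\w^{t+1})\bm{e}_i$ by at most $2\rho M_{t+1}$.

The columns $\bm{Z}_i$ of the noise matrix $\bm{Z}$ satisfy $\EE\|\bm{Z}_i\|^\alpha\leq(\sigma/\rho)^\alpha$. Therefore
$$\EE\|\bm{Z}\|_F\leq\EE\Big(\sum_i\|\bm{Z}_i\|^\alpha\Big)^{1/\alpha}\leq d^{1/\alpha}\sigma/\rho.$$
Taking the symmetric part does not increase the Frobenius error. Using $d\leq N$, we get
$$\eta\,\EE\|\bm{E}^t\|_{\op}\leq\frac{2\sqrt d}N\rho^2\,\EE M_{t+1}+\frac{d^{1/\alpha}\sigma}N\leq2\rho^2\,\EE M_{t+1}+\nu.$$
Averaging over $t$ finishes the proof. \hfill$\square$

\subsection{Proof of Lemma \ref{lem-desc}}

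Drop the index $t$, and write $\bm{g}:=\nabla f(\w^{t+1})$, $\bm{A}:=\nabla^2f(\w^{t+1})$ and $M:=M_{t+1}$. By \eqref{tay1} at $\w^{t+1}$,
$$\m=\bm{g}-\bm{A}\s+\bm{r}+\bm{\delta},\qquad\|\bm{r}\|\leq M\eta^2/2.$$
It follows that $\|\m+\B\s-\bm{g}\|\leq D$, and that
$$q(\s)=\langle\bm{g},\s\rangle-\tfrac12\langle\bm{A}\s,\s\rangle+\langle\bm{r}+\bm{\delta},\s\rangle+\tfrac12\langle\bm{E}\s,\s\rangle.$$
By \eqref{tay2} at $\w^{t+1}$,
$$f(\w^{t+1})-f(\w^t)\leq\langle\bm{g},\s\rangle-\tfrac12\langle\bm{A}\s,\s\rangle+\tfrac16M\eta^3\leq q(\s)+\eta D.$$
Admissibility gives $q(\s)\leq-\frac\gamma2(\|\bm{g}\|_1-\sqrt dD)$. Substitute this and $\eta=3\sqrt d\gamma$, and rearrange. \hfill$\square$

\subsection{Proof of Lemma \ref{lem-smooth}}

All implied constants in this proof depend only on $\phi$.

\textbf{Range.}
By induction, $A_\pm\in[-U_j,0]$ and $F\in[-V_j,0]$ at level $j$. The recursion $V_j=2V_{j-1}+3a_j$ gives $V_j=3\cdot2^j\sum_{l=1}^j(3/4)^l\leq9\cdot2^j$. Since $W\geq0$ and $W(\bm{0})=0$, the gap bound follows. We also record that
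\begin{equation}\label{order}
A_+-U_j-A_-\leq0.
\end{equation}

\textbf{Derivatives of $G$.}
The derivatives of $h$ of orders $1,2,3$ have operator norms bounded independently of $b$. So at level $j$, each of $\lambda$, $\chi_\pm$, $\psi(z_\pm)$, $\phi(z_\pm)$ and $\phi(z_-/3)$ has $k$-th derivative $\mathcal{O}(a_j^{-k})$ for $0\leq k\leq3$. Thus $F$ equals $(1-\lambda)F_-+\lambda F_+$ plus a function whose $k$-th derivative is $\mathcal{O}(2^ja_j^{-k})$.

Let $\Lambda_{k,j}$ be the supremum of $\|\nabla^kF\|_{\op}$ at level $j$, over all points and secrets. Then $\Lambda_{0,j}\leq9\cdot2^j$ and $\Lambda_{k,0}=0$. Because $0\leq\lambda\leq1$, the Leibniz rule gives
$$\Lambda_{k,j}\leq\Lambda_{k,j-1}+\mathcal{O}\Big(2^ja_j^{-k}+\sum_{l=1}^{k-1}a_j^{-l}\Lambda_{k-l,j-1}\Big),\qquad k=1,2,3.$$
For $k=1$ this yields $\Lambda_{1,j}=\mathcal{O}((4/3)^j)$. For $k=2$ the increments are then $\mathcal{O}((8/9)^j)$, so $\Lambda_{2,j}=\mathcal{O}(1)$. For $k=3$ they are $\mathcal{O}((16/27)^j+(2/3)^j)$, so $\Lambda_{3,j}=\mathcal{O}(1)$. Finally, $\|\nabla^kW\|_{\op}=\mathcal{O}(\sum_ja_j^{1-k})=\mathcal{O}(1)$ for $k=2,3$.

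\textbf{Gradient of $Q$.}
Say that a function is \emph{flat} at a point if its value and gradient both vanish there. At any level $j\geq1$, $Q$ is flat where $z_+\geq1$ and $\chi$ is flat where $z_+\leq1$. At level $0$, $Q=0$. So at every point, at least one of $Q_-,P_-$ is flat, and at least one of $Q_+,P_+$ is flat. Likewise, at least one of $1-\phi(z_-)$ and $\lambda$ is flat.

Consequently, at each point the value and gradient of $Q$ agree with those of a single product $\mu Y$. Here $Y$ is one of $Q_\pm,-P_\pm$, and $\mu$ is either $(1-\phi(z_+))(1-\phi(z_-))$ or $(1-\phi(z_+))\lambda$. We have $0\leq\mu\leq1$ and $\|\nabla\mu\|\leq\Gamma_1/a_j$ for a constant $\Gamma_1$. At that point,
$$\|\nabla Q\|+\frac{2\Gamma_1|Q|}{a_j}\leq\|\nabla Y\|+\frac{3\Gamma_1|Y|}{a_j}=\|\nabla Y\|+\frac{2\Gamma_1|Y|}{a_{j-1}}.$$
If $Y=-P_\pm$, the right side is at most a constant independent of $j$. If $Y=Q_\pm$, it is the left side one level lower. By induction, the same constant bounds the left side at every level. \hfill$\square$

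\subsection{Proof of Lemma \ref{lem-grad}}

\textbf{A direction for one secret.}
Let $\uu$ be a secret at level $j$ with position $z(\x)\leq2$, and let $\y$ be as in \eqref{pos}. Write $h=h(\y)$ and $\hat\y:=\y/h=\nabla h(\y)$. Let $\bm{\tau}(\uu)$ equal $\uu-\frac34\hat\y$ in the block of $\uu$ and zero elsewhere. Its norm is at most $2$. We claim that, for $\bm{\tau}=\bm{\tau}(\uu)$,
\begin{equation}\label{dir}
a_j\dt z\geq\tfrac18,\qquad\dt W\leq-\tfrac18\omega'(h)\leq0.
\end{equation}
The first inequality follows from
$$a_j\dt z=\langle\uu-\tfrac34\hat\y,\uu-\tfrac12\hat\y\rangle\geq(1-\tfrac34\|\hat\y\|)(1-\tfrac12\|\hat\y\|)\geq\tfrac18.$$
For the second, $\dt W=\omega'(h)\langle\uu-\frac34\hat\y,\hat\y\rangle$. If $h\leq30$, then $\omega'(h)=0$. If $h>30$, then
$$\langle\uu-\tfrac34\hat\y,\hat\y\rangle=\frac12+\frac zh-\frac34\Big(1-\frac1{h^2}\Big)\leq-\frac14+\frac1{15}+\frac1{1200}<-\frac18.$$
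This proves \eqref{dir}. Now define
$$c_0:=\frac18\min\Big\{1,\ \min_{[-47,2]}\psi',\ \frac13\min_{[1/3,2/3]}\phi'\Big\}>0.$$
Since $z\geq-\frac32h$, the inequality $z<-47$ forces $h>31$ and $\omega'(h)=1$. Hence, whenever $z\leq2$,
\begin{equation}\label{push}
\psi'(z)+\omega'(h)\geq8c_0.
\end{equation}

\textbf{The induction.}
We prove the following statement for every level $j$.
\begin{quote}
$(\mathrm{I}_j)$ If $\chi(\x)<1$, there is $\bm{\tau}$ supported on blocks of level at most $j$, with $\|\bm{\tau}\|\leq2$, such that $\dt(F+W)\leq-c_0$ and $\dt\chi\geq0$ at $\x$.
\end{quote}
At level $K$, $\chi<1$ is equivalent to $z_n<2$, so $(\mathrm{I}_K)$ proves the lemma. The statement $(\mathrm{I}_0)$ is vacuous. Assume $(\mathrm{I}_{j-1})$. We first show, for either sign:
\begin{quote}
$(\ast)$ If $z_\pm(\x)\leq2$, there is $\bm{\tau}$ supported on levels below $j$ or on the block of $\uu_\pm$, with $\|\bm{\tau}\|\leq2$, such that $\dt(A_\pm+W)\leq-c_0$ and $\dt z_\pm\geq0$.
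\end{quote}
If $\chi_\pm(\x)<1$, take $\bm{\tau}$ from $(\mathrm{I}_{j-1})$. Then $\dt z_\pm=0$ and $\dt P_\pm=a_j\psi(z_\pm)\dt\chi_\pm\geq0$, which gives $(\ast)$. If $\chi_\pm(\x)=1$, take $\bm{\tau}=\bm{\tau}(\uu_\pm)$. Neither $F_\pm$ nor $\chi_\pm$ depends on that block, so \eqref{dir} and \eqref{push} give
$$\dt(A_\pm+W)=-a_j\psi'(z_\pm)\dt z_\pm+\dt W\leq-c_0.$$

Now suppose $\chi(\x)<1$, that is, $z_+(\x)<2$. There are three cases.

\textit{Case 1: $z_-\leq1$.}
Here $\lambda=0$ and $\nabla\lambda=\bm{0}$. Take $\bm{\tau}$ from $(\ast)$ with the minus sign. Then
$$\dt(F+W)=\dt(A_-+W)-\tfrac13a_j\phi'(z_-/3)\dt z_-\leq-c_0.$$
The vector $\bm{\tau}$ vanishes on block $(j,2)$, so $\dt\chi=0$.

\textit{Case 2: $1<z_-<2$.}
Take $\bm{\tau}=\bm{\tau}(\uu_-)$, so again $\dt\chi=0$. We have
$$\dt F=\Big[(A_+-U_j-A_-)\phi'(z_--1)-(1-\lambda)a_j\chi_-\psi'(z_-)-\tfrac13a_j\phi'(z_-/3)\Big]\dt z_-.$$
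The first term in the bracket is nonpositive by \eqref{order}, and so is the second. By \eqref{dir}, $\dt(F+W)\leq-\phi'(z_-/3)/24\leq-c_0$.

\textit{Case 3: $z_-\geq2$.}
Here $\lambda=1$. Take $\bm{\tau}$ from $(\ast)$ with the plus sign. It vanishes on block $(j,1)$, so $\dt(F+W)=\dt(A_++W)\leq-c_0$. Also $\dt\chi=\phi'(z_+-1)\dt z_+\geq0$.

This proves $(\mathrm{I}_j)$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem-info}}

We use induction on the level; level $0$ has no secrets. On $O_i$ we always have $z_+<0$, so the factor $1-\phi(z_+)$ in $Q$ equals $1$. If $\uu_i$ belongs to one of the two copies, then $O_i$ is contained in the corresponding set for that copy. In that case the last position of the copy is negative on $O_i$, so its flag vanishes there. All identities below hold on $O_i$.

\textit{Case 1: $\uu_i$ belongs to the minus copy.}
Then $z_-<0$ and $P_-=0$. So $F=F_-$ and $Q=Q_-$, and the induction hypothesis applies.

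\textit{Case 2: $\uu_i=\uu_-$.}
Then $z_-<0$. So $F-Q=F_--Q_-$, which involves only earlier secrets, and $Q=Q_--P_-$, which also involves $\uu_i$.

In the remaining two cases, write
$$F-Q=Y_1+\lambda(F_+-Q_+),\qquad Q=Y_2+\lambda(Q_+-P_+),$$
where $Y_2:=(1-\phi(z_-))(Q_--P_-)$ and $Y_1:=(1-\lambda)A_--\lambda U_j-a_j\phi(z_-/3)-Y_2$. The functions $Y_1$, $Y_2$ and $\lambda$ involve only the minus copy and $\uu_-$.

\textit{Case 3: $\uu_i$ belongs to the plus copy.}
Then $P_+=0$, and the induction hypothesis applies to $F_+-Q_+$ and $Q_+$.

\textit{Case 4: $\uu_i=\uu_+$.}
The expression for $F-Q$ does not involve $\uu_+$, and $Q$ is allowed to depend on all the secrets. \hfill$\square$

\end{document}
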